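# THE EFFICIENCY THRESHOLD FOR NON LINEAR FUNCTIONALS OF THE SPECTRAL DENSITY OF GAUSSIAN FIELDS IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian field, with spectral density between two known positive constants, is observed on a cube of side $n$ in $\mathbb Z^d$. Its covariances at lags of length at least $t$ have $\ell^2$ norm at most $\omega(t)$. We prove that a smooth non linear integral functional of the density can be estimated efficiently, uniformly over this class, if and only if $\omega(t)=o(t^{-d/4})$. The dimension is arbitrary and the density need not be continuous. For $\omega(t)=ct^{-s}$ the minimax quadratic risk is of order $n^{-d}+n^{-4s}$, and one estimator attains this order for all $s>0$. When $\omega$ is regularly varying and $t^{d/4}\omega(t)\to\infty$, we find the exact local minimax constant over sup-norm neighborhoods of a continuous density at which the information bound is positive.

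**AMS Subject Classification.** 62G05, 62G20, 62M15, 62M40.

*Keywords and phrases:* Efficient estimation, Gaussian fields, edge effects, entropy, minimax risk, spectral density.

## 1. INTRODUCTION

Local asymptotic normality gives a lower bound for the risk in estimating a differentiable functional of an infinite dimensional parameter, but does not say whether the bound can be reached. For integral functionals of a probability density this depends on smoothness. The critical index is $d/4$, and below it the error from $N$ observations of a density of smoothness $s$ is at least of order $N^{-4s/(4s+d)}$ (Bickel and Ritov [2], Birgé and Massart [4], Laurent [15]).

For the spectral density of a Gaussian process, the bound and efficient estimators are due to Khas'minskii and Ibragimov [13], under smoothness greater than $1/2$. Later work is surveyed in [9]. The equivalence with white noise proved by Golubev *et al.* [10] also concerns $d=1$ and smoothness above $1/2$.

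Fields present the further difficulty of edge effects. The bias of the periodogram is not negligible for $d\ge2$ (Guyon [11]), and tapering repairs this only for $d\le3$ (Dahlhaus and Künsch [6]; see [20] for parametric models in higher dimensions). Ludeña [16] established the information bound for all $d$ under equicontinuity in $L^2$. Her efficient estimators of non linear functionals require Hölder smoothness above $5/4$ for $d=2$ and above $15/8$ for $d=3$, and do not cover $d\ge4$.

This article determines when that bound is attainable, for smooth integrands and for densities bounded above and below. The answer is an $L^2$ condition: the squared covariances at lags which do not fit in the window must sum to $o(N^{-1/2})$, where $N=n^d$. Under this condition there is even one positive spectral estimate whose plug-in is efficient for all such functionals.

Below the threshold the problem differs from its independent analogue. The optimal error for $s<d/4$ is $N^{-2s/d}$, which is larger than $N^{-4s/(4s+d)}$. Adaptation to $s$ costs no logarithm, in contrast with Efromovich and Low [7]. Near a continuous density the leading term of the risk is explicit, and is due entirely to the unobserved lags.

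Our estimator follows a spectral estimate from a wide bandwidth to one of order $1/n$, and integrates the derivative of the functional along this path. Derivative and increment are computed from separate parts of the window. The underlying identity is a continuous form of Meyer's telescoping argument [17], and sample splitting is classical [2]. The main new step, Lemma 5.3, shows that the bias of the estimated derivative is small and also, up to a negligible term, as smooth as the density. The general debiasing methods of [5, 14] use independent replicates, which are not available here.

Section 2 gives the lower bound. Section 3 constructs the estimator and identifies the threshold. Section 4 treats the exact risk below the threshold, and Section 5 contains the proofs.

## 2. LOWER BOUNDS

Let $\mathcal T=(\mathbb R/2\pi\mathbb Z)^d$ carry Lebesgue measure normalized to mass one. We write $\langle g,h\rangle=\int gh$, $\|g\|_q$ for the $L^q(\mathcal T)$ norm, $c_k(g)$ for Fourier coefficients, and $|\cdot|$ for the maximum norm. For a random variable, $\|\xi\|_{(q)}=(E|\xi|^q)^{1/q}$.

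Let $X$ be a real centered stationary Gaussian field with spectral density $f$, so that $r_k=EX_0X_k=c_k(f)$. It is observed on $L_n=\{1,\dots,n\}^d$, and $N=n^d$. The observed vector, also called $X$, has covariance $T_n(f)$, where $T_n(g)=(c_{x-y}(g))_{x,y\in L_n}$.

Fix $0<m<M$ and let $\mathcal F$ be the set of even measurable $f$ with $m\le f\le M$. Given a positive non increasing function $\omega$ tending to zero, define
$$e_t(g)=\Big(\sum_{|k|\ge t}|c_k(g)|^2\Big)^{1/2},\qquad \mathcal F(\omega)=\{f\in\mathcal F:\ e_t(f)\le\omega(t)\text{ for all }t\ge1\}.$$
A subset of $\mathcal F$ satisfies the equicontinuity condition of [16] exactly when it lies in some $\mathcal F(\omega)$. The choice $\omega(t)=ct^{-s}$ corresponds to the Besov space $B^s_{2,\infty}$, which contains the Sobolev and Hölder spaces of index $s$.

We estimate
$$\Phi(f)=\int_{\mathcal T}\phi(f(\lambda),\lambda)\,d\lambda,$$
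where $\phi$ is $C^\infty$ on $(0,\infty)\times\mathcal T$ and even in $\lambda$. Primes denote derivatives in the first variable, and $\phi'(g)$ is the function $\phi'(g(\lambda),\lambda)$. We modify $\phi$ outside $[m/2,2M]\times\mathcal T$ so that it is smooth and $4M$-periodic in its first variable. Put $p=\lfloor d/2\rfloor+1$ and let $\|\phi\|_*$ be the $C^{p+3}$ norm.

For a bounded function $w$, let $w^\pm=\|\max(\pm w,0)\|_\infty$. Define
$$\sigma^2(f)=2\int f^2\phi'(f)^2,\qquad \tau(f)=\tfrac14\big(\phi''(f)^++\phi''(f)^-\big).$$
In our normalization, $\sigma^2(f)$ is the information bound of [13, 16]. The local minimax risk is
$$R_n(f_0,\delta)=\inf_{\Phi_n}\ \sup_{f\in\mathcal F(\omega),\ \|f-f_0\|_\infty\le\delta}E_f(\Phi_n-\Phi(f))^2,$$
where the infimum is over all estimators.

**Theorem 2.1.** *Let $f_0\in\mathcal F(\omega)$ be continuous, with $\sigma(f_0)>0$. For all $\delta,\varepsilon>0$ there is an integer $\ell$ such that, for large $n$,*
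$$R_n(f_0,\delta)\ge(1-\varepsilon)\Big(\frac{\sigma^2(f_0)}N+\tau^2(f_0)\,\omega(n+\ell)^4\Big).\tag{2.1}$$

The second term reflects the classical fact that the law of the sample does not involve $r_k$ for $|k|\ge n$.

## 3. EFFICIENT ESTIMATION

Fix an even smooth $\kappa:\mathbb R^d\to[0,1]$, equal to $1$ for $|u|\le1/2$ and to $0$ for $|u|\ge1$. Let $K_t$ multiply the $k$th Fourier coefficient by $\kappa(k/t)$, and put $D_t=t\,\partial_tK_t$ and $f_t=K_tf$. By the chain rule,
$$\Phi(f_{t_1})=\Phi(f_{t_0})+\int_{t_0}^{t_1}\langle\phi'(f_t),D_tf\rangle\frac{dt}t.\tag{3.1}$$

Let $\alpha,\beta$ be smooth probability densities with disjoint compact supports in $(0,1)^d$. Take $\eta>0$ so small that these supports are at distance at least $3\eta$ from each other and from the boundary. Set $t_1=\eta n$ and $t_0=\sqrt{t_1}$.

Let $a_x$ and $b_x$ be proportional to $\alpha(x/n)$ and $\beta(x/n)$, each with sum one. Define
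$$I^a(\lambda)=\sum_{x,y\in L_n}a_xX_xX_y\cos((x-y)\cdot\lambda),$$
and $I^b$ likewise. For $|k|\le t_1$ their $k$th Fourier coefficients are unbiased for $r_k$. The estimator is
$$\widehat\Phi_n=\Phi(K_{t_0}I^b)+\int_{t_0}^{t_1}\langle\phi'(K_tI^a),D_tI^b\rangle\frac{dt}t.\tag{3.2}$$

Its error will be compared with
$$Z_n(f)=N^{-1}\big(X^\top T_n(\phi'(f))X-E_fX^\top T_n(\phi'(f))X\big).$$
Uniformly on any $\mathcal F(\omega)$, $\sqrt NZ_n(f)$ is asymptotically $\mathcal N(0,\sigma^2(f))$ and its variance tends to $\sigma^2(f)$ (Lemma 5.1). We therefore call $\Phi_n$ *efficient on $\mathcal F(\omega)$* if
$$\sup_{f\in\mathcal F(\omega)}\|\Phi_n-\Phi(f)-Z_n(f)\|_{(2)}=o(N^{-1/2}).$$
Finally, put
$$\Gamma_t(f)=\sum_kr_k^2\,\min\Big(1,\frac{1+|k|}t\Big)^d.$$
The next inequality assumes no regularity of $f$.

**Theorem 3.1.** *For every $\varepsilon>0$ there are $\alpha,\beta,\eta,C_\varepsilon,n_\varepsilon$, depending only on $\varepsilon,d,m,M,\kappa$, such that for all $n\ge n_\varepsilon$, all $\phi$ and all $f\in\mathcal F$,*
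$$\|\widehat\Phi_n-\Phi(f)-Z_n(f)\|_{(2)}\le\|\phi\|_*\big(\varepsilon N^{-1/2}+C_\varepsilon\Gamma_n(f)\big).\tag{3.3}$$

Together with Theorem 2.1 it gives the main result.

**Theorem 3.2.** *Let $d\ge1$, and assume that $\phi''$ is not identically zero on $[m,M]\times\mathcal T$.*

*(a) An efficient estimator on $\mathcal F(\omega)$ exists if and only if*
$$\omega(t)=o(t^{-d/4}).\tag{3.4}$$
*If (3.4) fails, every sequence of estimators satisfies*
$$\limsup_n\sup_{f\in\mathcal F(\omega)}\big[NE_f(\Phi_n-\Phi(f))^2-\sigma^2(f)\big]>0.$$

*(b) If $\omega(t)=ct^{-s}$ with $c,s>0$, then*
$$\inf_{\Phi_n}\sup_{f\in\mathcal F(\omega)}E_f(\Phi_n-\Phi(f))^2\asymp n^{-d}+n^{-4s}.$$
*The estimator (3.2), with one fixed choice of $\alpha,\beta,\eta$, attains this order for all $c$ and $s$. With one slowly varying choice it is efficient for all $c$ and all $s>d/4$.*

Positivity of the spectral estimate was the reason for tapering in [6, 16]. It can be had in every dimension, together with a plug-in property of the kind introduced by Bickel and Ritov [3].

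**Corollary 3.3.** *Under (3.4) there is an even estimator $\tilde f_n$, with $m/2\le\tilde f_n\le2M$ and not depending on $\phi$, such that $\Phi(\tilde f_n)$ is efficient on $\mathcal F(\omega)$ for every smooth $\phi$.*

## 4. EXACT RISK BELOW THE THRESHOLD

Assume now that $\omega$ is regularly varying and that $t^{d/4}\omega(t)\to\infty$. To reach the constant in (2.1) we must use almost all lags present in the window. We do so through products of four observations at the vertices of a parallelogram.

Fix $\alpha,\beta$. Let $\chi:\mathbb R^d\to[0,1]$ be even and smooth, equal to $1$ for $|u|\le1-\eta$ and to $0$ for $|u|\ge1-\eta/2$. Put $\psi(u)=\chi(u)-\kappa(u/\eta)^2$. Let $\varrho_1,\varrho_2$ be smooth probability densities, with $\varrho_1$ compactly supported in $\{0<|v|<\eta/2\}$, and define
$$V(z,u,v)=\Big[\psi(u)-\tfrac12\Big(\int\psi\Big)\varrho_1(u)\Big]\varrho_1(v)\,\varrho_2\Big(z+\frac{u+v}2\Big).$$
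On the support of $V$ we have $|u|+|v|<1$. We take $\varrho_2$ supported so close to the center of $(0,1)^d$ that $z$, $z+u$, $z+v$ and $z+u+v$ stay in a compact subset of this cube. For fixed $l\in\mathbb Z^d$ and large $n$, set
$$U_l=N^{-2}\sum_{x,k,j}V\Big(\frac xn,\frac kn,\frac jn\Big)X_xX_{x+k}X_{x+j}X_{x+k+j+l}.$$
Given $J\ge1$, let $\tilde w=K_{J^2}\phi''(K_JI^b)$ and
$$\widetilde\Phi_n=\widehat\Phi_n+\frac12\sum_{|l|\le J^2}c_l(\tilde w)U_l+\frac{\tilde w^+-\tilde w^-}4\,\omega(n)^2.\tag{4.1}$$

**Theorem 4.1.** *Let $\omega$ be regularly varying with $t^{d/4}\omega(t)\to\infty$. For every $\varepsilon>0$ there are $\eta$ and $C$ such that, for each sufficiently large fixed $J$, all large $n$ and all $f\in\mathcal F(\omega)$,*
$$\|\widetilde\Phi_n-\Phi(f)\|_{(2)}\le\big(\tau(f)+\varepsilon+C\|f-K_Jf\|_\infty\big)\,\omega(n)^2.\tag{4.2}$$
*Consequently, for every continuous $f_0\in\mathcal F(\omega)$ with $\sigma(f_0)>0$,*
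$$\lim_{\delta\to0}\limsup_{n\to\infty}\Big|\frac{R_n(f_0,\delta)}{\omega(n)^4}-\tau^2(f_0)\Big|=0.\tag{4.3}$$

Both entropies considered in [16] are covered. For the Burg entropy $\int\log f$ we have $\sigma^2=2$ and $\tau(f_0)=1/(4\min f_0^2)$. For the Shannon entropy $\int f\log f$ we have $\sigma^2(f_0)=2\int f_0^2(1+\log f_0)^2$ and $\tau(f_0)=1/(4\min f_0)$.

**Remark 4.2.** In the boundary case $\omega(t)=ct^{-d/4}$, Theorem 3.2 shows that the risk is of order $1/N$ and that the information bound is not attained. We do not determine the exact constant there.

## 5. PROOFS

We use two standard Gaussian facts. All $L^q$ norms, $2\le q<\infty$, of a Gaussian polynomial of bounded degree are comparable ([12], Ch. 5). The Poincaré inequality gives $\operatorname{Var}G(X)\le M\,E\|\nabla G(X)\|^2$, where $\|\cdot\|$ is the Euclidean norm. Also, for any real matrix $Q$,
$$\operatorname{Var}(X^\top QX)\le2M^2\|Q\|_{HS}^2.\tag{5.1}$$

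Toeplitz matrices satisfy $\|T_n(g)\|_{op}\le\|g\|_\infty$ and $\|T_n(g)\|^2_{HS}=N\sum_k|c_k(g)|^2\prod_i(1-|k_i|/n)_+$. Moreover,
$$\|T_n(hg)-T_n(h)T_n(g)\|_{HS}^2\le N\|h\|_\infty^2\sum_k|c_k(g)|^2\min(1,d|k|/n).\tag{5.2}$$
Indeed, the difference is $\mathbf 1_{L_n}C_h\mathbf 1_{L_n^c}C_g\mathbf 1_{L_n}$, where $C_g$ is convolution by $(c_k(g))$ on $\mathbb Z^d$. The bound in (5.2) is $o(N)$ uniformly for bounded $h$ and for $g$ in a precompact subset of $L^2$.

**Lemma 5.1** (*cf.* [1, 16]). *Uniformly on $\mathcal F(\omega)$, $N\operatorname{Var}Z_n(f)\to\sigma^2(f)$, and each cumulant of $\sqrt NZ_n(f)$ of order $j\ge3$ tends to zero.*

**Proof of Lemma 5.1:** The functions $g=\phi'(f)$ and $fg$ range over precompact subsets of $L^2$. By (5.2), $N\operatorname{Var}Z_n=2N^{-1}\operatorname{Tr}(T_n(f)T_n(g))^2\to2\|fg\|_2^2$ uniformly. The eigenvalues of $T_n(f)T_n(g)$ are bounded, so the $j$th cumulant is $O(N^{1-j/2})$. $\square$

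**Proof of Theorem 2.1:** Mix a Fejér mean of $f_0$ with the constant $(m+M)/2$, giving the constant a small weight $\gamma>0$. This yields an even trigonometric polynomial $F$ with $m<F<M$ and $e_t(F)\le(1-\gamma)\omega(t)$. We may take $F$ as close to $f_0$ in sup norm as we wish, so that $\sigma(F)$ and $\tau(F)$ are close to $\sigma(f_0)$ and $\tau(f_0)$.

Choose even real trigonometric polynomials $h,A_+,A_-$ as follows. The first approximates $F^2\phi'(F)$, so that $2\langle\phi'(F),h\rangle^2/\|h/F\|_2^2$ is close to $\sigma^2(F)$. The others satisfy $\|A_\pm\|_2\le1$, with $\int\phi''(F)A_\pm^2$ close to $\pm\phi''(F)^\pm$. Let $\ell/2$ be an integer bounding the degrees of $A_\pm$, and put
$$F_\theta=F+\theta h,\qquad g_\pm(\lambda)=\sqrt2\,\omega(n+\ell)A_\pm(\lambda)\cos((n+\ell/2)\lambda_1).$$

The frequencies of $g_\pm$ satisfy $n\le|k|\le n+\ell$. Also $\|g_\pm\|_2\le\omega(n+\ell)$ and $\|g_\pm\|_\infty\to0$. Hence, for $|\theta|\le\theta_0$ with $\theta_0$ small and $n$ large, both $F_\theta+g_\pm$ lie in $\mathcal F(\omega)$ and within $\delta$ of $f_0$. Both give the sample the law $\mathcal N(0,T_n(F_\theta))$.

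Write $\Phi(F_\theta+g_\pm)=\Psi_n(\theta)\pm\rho_n(\theta)$. For any estimator, the average of the two risks is
$$E_\theta(\Phi_n-\Psi_n(\theta))^2+\rho_n(\theta)^2.\tag{5.3}$$
Since $\phi'(F_\theta)$ is smooth, $\langle\phi'(F_\theta),g_\pm\rangle=O(1/N)$. Taylor's formula and the Riemann–Lebesgue lemma give, uniformly in $\theta$,
$$\rho_n(\theta)=\tfrac14\,\omega(n+\ell)^2\Big(\int\phi''(F_\theta)(A_+^2-A_-^2)+o(1)\Big)+O(1/N).$$

Similarly $\Psi_n'(\theta)\to\langle\phi'(F_\theta),h\rangle$ uniformly. By (5.2), applied to $F_\theta$ and $h/F_\theta$, the Fisher information satisfies
$$\mathcal I_n(\theta)=\tfrac12\operatorname{Tr}\big(T_n(F_\theta)^{-1}T_n(h)\big)^2\le\tfrac N2\big(\|h/F_\theta\|_2^2+o(1)\big).$$
Let $q$ be a fixed smooth prior on $[-\theta_0,\theta_0]$, vanishing at the endpoints and with $\int q'^2/q<\infty$. The van Trees inequality [8] bounds the $q$-average of the first term of (5.3) from below by
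$$\Big(\int\Psi_n'q\Big)^2\Big/\Big(\int\mathcal I_nq+\int q'^2/q\Big).$$
Taking the approximations close enough and $\theta_0$ small enough gives (2.1). The $o(1/N)$ errors are absorbed because $\sigma(f_0)>0$. $\square$

**Proof of Theorem 3.1:** By linearity we assume $\|\phi\|_*\le1$. The sign $\lesssim$ hides constants depending only on $d,m,M,\kappa,\alpha,\beta$. In particular they do not depend on $\eta$. We take $n$ large and $1\le t\le t_1$, and write
$$s_t=(t/n)^{d/2},\qquad \nu=\eta^{d/2}N^{-1/2},\qquad \Omega_t^2=\sum_kr_k^2\min\Big(1,\frac{1+|k|}t\Big)^{2p}.$$
Note that $\nu=s_{t_0}^2=s_{t_1}N^{-1/2}$. Since $2p>d$, termwise comparison gives
$$\Omega_t^2\le\Gamma_t\le(t_1/t)^d\,\Gamma_{t_1},\qquad\int_{t_0}^{t_1}s_t^2\Omega_t^2\frac{dt}t\lesssim\eta^d\Gamma_{t_1}.\tag{5.4}$$

By Poisson summation, $K_t$ and $D_t$ are convolutions with kernels bounded in $L^1$. The functions $f-f_t$ and $D_tf$ have only frequencies $|k|\ge t/2$, and their $L^2$ norms are $\lesssim\Omega_t$.

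Let $\partial$ be the derivative in any one coordinate of $\lambda$. The Gagliardo–Nirenberg inequality [19] states that, for smooth periodic $g$ and $0\le j\le p$,
$$\|\partial^jg\|_{2p/j}\lesssim\|g\|_\infty^{1-j/p}\|\partial^pg\|_2^{j/p}.\tag{5.5}$$
Put $A=t^p\Omega_t$. Then $A\ge r_0\ge m$ and $\|\partial^pf_t\|_2\lesssim A$, so
$$\|\partial^jf_t\|_{2p/j}\lesssim A^{j/p},\qquad0\le j\le p.\tag{5.6}$$
As in Moser [18], the chain rule and Hölder's inequality extend (5.6) to $\phi'(f_t)$ and to any fixed smooth function of $f_t$. Since $e_{t/2}(g)\lesssim t^{-p}\max_\partial\|\partial^pg\|_2$ and $\phi'$ is Lipschitz,
$$e_{t/2}(\phi'(f_t))+e_{t/2}(\phi'(f))\lesssim\Omega_t.\tag{5.7}$$
Expanding $\Phi$ to first order at $f_{t_1}$, we obtain
$$|\Phi(f)-\Phi(f_{t_1})|\lesssim|\langle\phi'(f_{t_1}),f-f_{t_1}\rangle|+\|f-f_{t_1}\|_2^2\lesssim\Gamma_{t_1}.\tag{5.8}$$

The stochastic part of the proof is divided into four lemmas. Let
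$$P_{xy}=\tfrac12(a_x+a_y)\kappa\Big(\frac{x-y}t\Big),\qquad d\Pi(\mu,\mu')=\Big|\sum_{x,y}P_{xy}e^{i(x\cdot\mu-y\cdot\mu')}\Big|^2d\mu\,d\mu'.$$
The measure $\Pi$ is symmetric in $\mu,\mu'$. We say that a centered complex Gaussian vector $Y$ has *spectrum* $v$ if $EY_x\overline{Y_y}=\int e^{i(x-y)\cdot\mu}v(\mu)d\mu$. For jointly Gaussian $Y,Y'$ put
$$[Y,Y']=\sum_{x,y}P_{xy}\big(Y_x\overline{Y'_y}-EY_x\overline{Y'_y}\big).$$

**Lemma 5.2.** *If $Y,Y'$ have spectra $v,v'$, then $E|[Y,Y']|^2\le2\int v(\mu)v'(\mu')\,d\Pi$. Moreover $\int d\Pi\lesssim s_t^2$ and $\int|\mu|^d\,d\Pi\lesssim1/N$.*

**Proof of Lemma 5.2:** Write $[Y,Y']=\zeta^\top H\zeta-\operatorname{Tr}H$, with $\zeta$ a standard real Gaussian vector and $H$ the matrix of the bilinear form. Its second moment is at most $2\|H\|_{HS}^2$. Now $\|H\|_{HS}^2$ is the second moment obtained when $Y'$ is replaced by an independent copy, and this equals $\int v(\mu)v'(\mu')\,d\Pi$.

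As a function on $\mathbb Z^d\times\mathbb Z^d$, $P$ has $O(Nt^d)$ nonzero entries, each $O(1/N)$. Its $p$th differences in a coordinate of $x$ have $O(Nt^d)$ nonzero entries, each $O(N^{-1}t^{-p})$. Parseval's identity gives $\int(1+(t|\mu|)^{2p})\,d\Pi\lesssim t^d/N$, and both remaining claims follow. $\square$

The vector $X^\lambda_x=e^{-ix\cdot\lambda}X_x$ has spectrum $f(\lambda+\cdot)$, and $K_tI^a(\lambda)-f_t(\lambda)=[X^\lambda,X^\lambda]$. Thus
$$\sup_\lambda\|K_tI^a(\lambda)-K_tf(\lambda)\|_{(4)}\lesssim s_t.\tag{5.9}$$
The same holds with $b$ in place of $a$, and with $D_t$ in place of $K_t$.

**Lemma 5.3.** *The function $B_t=E\phi'(K_tI^a)-\phi'(f_t)$ satisfies*
$$e_{t/2}(B_t)\lesssim s_t^2\Omega_t+s_tN^{-1/2}.$$

**Proof of Lemma 5.3:** Write
$$\phi'(u+\xi,\lambda)=\phi'(u,\lambda)+\xi\phi''(u,\lambda)+\xi^2H(u,\xi,\lambda),$$
where $H$ has bounded derivatives up to order $p$. For a family $\xi=(\xi_\lambda)$ of centered real variables put
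$$G[\xi](\lambda)=E\,\xi_\lambda^2H(f_t(\lambda),\xi_\lambda,\lambda).$$
This depends only on the law of each $\xi_\lambda$, and equals $B_t(\lambda)$ for $\xi_\lambda=[X^\lambda,X^\lambda]$. The $\xi$-derivative of $\xi^2H$ is $O(|\xi|)$. So for two families with $L^2$ norms $\lesssim s_t$,
$$|G[\xi](\lambda)-G[\xi'](\lambda)|\lesssim s_t\|\xi_\lambda-\xi'_\lambda\|_{(2)}.\tag{5.10}$$
We change the family twice and then differentiate.

*Step 1: passage to a circular field.* Represent $X_x=\int e^{ix\cdot\mu}\sqrt{f(\mu)}\,dW_0(\mu)$, where $W_0$ is complex white noise subject to $W_0(-S)=\overline{W_0(S)}$. Fix $\lambda$, let $\rho(\lambda)$ be its distance to $\{0,\pi\}^d$, and put $S=\{\mu:|\mu-\lambda|<\rho(\lambda)\}$. Then $S\cap(-S)=\emptyset$, so the restriction of $W_0$ to $S$ is circular white noise.

Replace $W_0$ outside $S$ by an independent circular white noise. This produces a circular vector $Y$ with spectrum $f$, and $X-Y$ has spectrum $2f\mathbf 1_{S^c}$. Put $Y^\lambda_x=e^{-ix\cdot\lambda}Y_x$. By bilinearity and Lemma 5.2,
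$$E\big|[X^\lambda,X^\lambda]-[Y^\lambda,Y^\lambda]\big|^2\lesssim\Pi\{|\mu|\ge\rho(\lambda)\}.$$
The integral of the right side in $\lambda$ is $\lesssim\int|\mu|^dd\Pi\lesssim1/N$. By (5.10), this step changes $G$ by $O(s_tN^{-1/2})$ in $L^2(\mathcal T)$.

*Step 2: smoothing the spectrum.* Fix one circular white noise $W$. For bounded real $g$ put
$$Y^\lambda(g)_x=\int e^{ix\cdot\mu}g(\lambda+\mu)\,dW(\mu).$$
A circular Gaussian law is determined by its spectrum, so $Y^\lambda$ has the law of $Y^\lambda(\sqrt f)$.

Let $\vartheta$ be smooth and compactly supported, with $\vartheta(u)=\sqrt u$ on $[m,M]$. Set $g=\vartheta(f_t)$ and $\xi_\lambda=[Y^\lambda(g),Y^\lambda(g)]$. Since $|\sqrt f-g|\lesssim|f-f_t|$, Lemma 5.2 gives
$$\int E\big|[Y^\lambda(\sqrt f),Y^\lambda(\sqrt f)]-\xi_\lambda\big|^2d\lambda\lesssim s_t^2\|f-f_t\|_2^2.$$
Hence
$$\|B_t-G[\xi]\|_2\lesssim s_tN^{-1/2}+s_t^2\Omega_t.\tag{5.11}$$

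*Step 3: differentiation.* The map $\lambda\mapsto\xi_\lambda$ is smooth in every $L^q$, and
$$\partial^j\xi_\lambda=\sum_{i=0}^j\binom ji\big[Y^\lambda(\partial^ig),Y^\lambda(\partial^{j-i}g)\big].$$
Let $n_j(\lambda)=\|\partial^j\xi_\lambda\|_{(2)}$. By Lemma 5.2,
$$n_j(\lambda)^2\lesssim\sum_i\int(\partial^ig)^2(\lambda+\mu)\,(\partial^{j-i}g)^2(\lambda+\mu')\,d\Pi.$$
Apply Minkowski's inequality in $L^{p/j}(d\lambda)$, then Hölder's inequality and (5.6) for $g$. This gives
$$\|n_j\|_{2p/j}\lesssim s_tA^{j/p},\qquad0\le j\le p.\tag{5.12}$$

Each term of $\partial^pG[\xi]$ is the expectation of a product. Its factors are a bounded derivative of $H$, at least two factors $\partial^j\xi_\lambda$ with $j\ge0$, and possibly factors $\partial^jf_t$. The orders $j$ sum to at most $p$. By Hölder's inequality and the comparison of Gaussian moments, each $\partial^j\xi_\lambda$ may be replaced by $n_j(\lambda)$ in bounding this expectation.

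Hölder's inequality in $\lambda$, with (5.6), (5.12) and $s_t\le1$, now gives $\|\partial^pG[\xi]\|_2\lesssim s_t^2A$. Therefore $e_{t/2}(G[\xi])\lesssim s_t^2\Omega_t$, and (5.11) completes the proof. $\square$

The two parts of the window are dependent, and the covariances need not be summable. The next lemma shows that their $\ell^2$ tail suffices.

**Lemma 5.4.** $\displaystyle\int\big|\operatorname{Cov}\big(\phi'(K_tI^a)(\lambda),D_tI^b(\lambda)\big)\big|\,d\lambda\lesssim s_t^2\Gamma_{t_1}$.

**Proof of Lemma 5.4:** Write $K_tI^a(\lambda)=X^\top P_\lambda X$, with $(P_\lambda)_{xy}=P_{xy}\cos((x-y)\cdot\lambda)$. In the same way write $D_tI^b(\lambda)=X^\top Q_\lambda X$. Row sums give $\|Q_\lambda\|_{op}\lesssim1$.

These symmetric matrices involve two sets of sites at distance at least $t_1$. Let $R$ be the corresponding off-diagonal block of $\Sigma=T_n(f)$. Every row and column of $R$ has squared norm at most $e_{t_1}(f)^2\le\Gamma_{t_1}$.

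Two Gaussian integrations by parts give $\operatorname{Cov}(F(X),X^\top QX)=E\operatorname{Tr}(\nabla^2F(X)\,\Sigma Q\Sigma)$. The covariance in the lemma is therefore
$$2E[\phi'']\operatorname{Tr}(P_\lambda RQ_\lambda R^\top)+4E\big[\phi'''\,X^\top P_\lambda RQ_\lambda R^\top P_\lambda X\big],$$
with the derivatives evaluated at $(K_tI^a(\lambda),\lambda)$. Its modulus is $\lesssim\|P_\lambda R\|_{HS}^2+\|RQ_\lambda\|_{HS}^2$. By Parseval's identity,
$$\int\|P_\lambda R\|_{HS}^2\,d\lambda\le\sum_{x,y,z}P_{xy}^2R_{yz}^2\lesssim s_t^2\Gamma_{t_1}.$$
The same argument applies to $RQ_\lambda$. $\square$

We can now bound the bias. By (5.9) and Taylor's formula, $|E\Phi(K_{t_0}I^b)-\Phi(f_{t_0})|\lesssim\nu$. The expected integrand in (3.2) differs from the integrand in (3.1) by $\langle B_t,D_tf\rangle$ plus the integrated covariance of Lemma 5.4. Since $|\langle B_t,D_tf\rangle|\lesssim e_{t/2}(B_t)\Omega_t$ and $\Omega_t\le M$, the last two lemmas and (5.4) yield
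$$|E\widehat\Phi_n-\Phi(f_{t_1})|\lesssim\nu+\eta^d\Gamma_{t_1}.\tag{5.13}$$

**Lemma 5.5.** *The standard deviation of $\widehat\Phi_n-\langle\phi'(f),I^b\rangle$ is $\lesssim\nu+(\nu\Gamma_{t_1})^{1/2}$.*

**Proof of Lemma 5.5:** For a random even function $g$ put $\|g\|_\diamond^2=\int\|g(\lambda)\|_{(4)}^2\,d\lambda$. By Minkowski's inequality, $K_t$ and $D_t$ are bounded in this norm, uniformly in $t$. With $g$ held fixed, the gradient of $\langle g,I^a\rangle$ is
$$\Lambda_a(g)=\big(\operatorname{diag}(a)T_n(g)+T_n(g)\operatorname{diag}(a)\big)X.$$
For any vector $z$, $\|T_n(g)z\|^2\le\int g^2\,|\sum_xz_xe^{ix\cdot\lambda}|^2d\lambda$. Apply the Cauchy–Schwarz inequality to the expectation at each $\lambda$, and use $a_x\lesssim1/N$. Whatever the dependence between $g$ and $X$, we obtain
$$E\|\Lambda_a(g)\|^2\lesssim N^{-1}\|g\|_\diamond^2,$$
and likewise for $b$.

Since $K_{t_0}+\int_{t_0}^{t_1}D_t\,dt/t=K_{t_1}$, the gradient of $\widehat\Phi_n-\langle\phi'(f),I^b\rangle$ is $\Lambda_b(u)+\Lambda_a(v)$, where
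$$u=K_{t_0}\big[\phi'(K_{t_0}I^b)-\phi'(f)\big]+\int_{t_0}^{t_1}D_t\big[\phi'(K_tI^a)-\phi'(f)\big]\frac{dt}t-(1-K_{t_1})\phi'(f),$$
$$v=\int_{t_0}^{t_1}K_t\big[\phi''(K_tI^a)\,D_tI^b\big]\frac{dt}t.$$
By (5.9), each bracket at scale $t$ has $\diamond$-norm $\lesssim\Omega_t+s_t$. The last term of $u$ is bounded by (5.7). Thus (5.4) gives
$$\|u\|_\diamond+\|v\|_\diamond\lesssim s_{t_1}+(t_1/t_0)^{d/2}\Gamma_{t_1}^{1/2}.$$
As $(t_1/t_0)^d/N=\nu$, the Poincaré inequality proves the lemma. $\square$

Finally, by (5.1), the centered variable $\langle\phi'(f),I^b-EI^b\rangle$ differs from $Z_n(f)$ in $L^2$ by at most
$$\sqrt2\,M\|\phi'(f)\|_2\Big(\sum_{x\in L_n}(b_x-1/N)^2\Big)^{1/2}.$$
Here $N\sum_x(b_x-1/N)^2\to\int_{(0,1)^d}(\beta-1)^2$. Choose $\beta$ so that this difference is at most $\varepsilon N^{-1/2}/2$ for large $n$, and choose any $\alpha$ with support disjoint from that of $\beta$.

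By (5.8), (5.13) and Lemma 5.5, the rest of the error in (3.3) is
$$\lesssim\nu+\Gamma_{t_1}\le\eta^{d/2}N^{-1/2}+\eta^{-d}\Gamma_n.$$
Taking $\eta$ small proves Theorem 3.1. $\square$

**Proof of Theorem 3.2:** For $t\ge1$ we have $\min(1+|k|,t)^d\lesssim1+\int_1^tv^{d-1}\mathbf 1_{v\le|k|}\,dv$. Hence
$$\sup_{f\in\mathcal F(\omega)}\Gamma_t(f)\lesssim t^{-d}\Big(1+\int_1^tv^{d-1}\omega(v)^2dv\Big).\tag{5.14}$$
Under (3.4) this is $o(N^{-1/2})$ at $t=n$. Letting $\varepsilon=\varepsilon_n\to0$ slowly enough in (3.3) gives an efficient estimator.

Since $\phi''\not\equiv0$, some constant $f_0\in[m,M]$ has $\sigma(f_0)\tau(f_0)>0$. If (3.4) fails, then $c_0=\limsup n^d\omega(n)^4\in(0,\infty]$. Theorem 2.1 gives, for every $\delta>0$,
$$\limsup_nNR_n(f_0,\delta)\ge\sigma^2(f_0)+c_0\tau^2(f_0).$$
As $\sigma$ is continuous in sup norm, this proves the displayed assertion of (a). By Lemma 5.1 no efficient estimator exists.

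For $\omega(t)=ct^{-s}$, (5.14) gives $\Gamma_n=O(n^{-2\min(s,d/3)})$. The upper bound in (b) follows from (3.3) with $\varepsilon=1$, and the lower bound from Theorem 2.1. For the last claim let $\varepsilon_n\to0$ so slowly that $n\ge n_{\varepsilon_n}$ and $C_{\varepsilon_n}\le\log n$ for large $n$. $\square$

**Proof of Corollary 3.3:** Use the efficient estimator just obtained. It is linear in $\phi$, and its remainder in (3.3) is $\|\phi\|_*\,o(N^{-1/2})$ uniformly in $\phi$ and $f$.

For $j=(j_0,k)\in\mathbb Z^{1+d}$ let $\phi_j(u,\lambda)=e^{i\pi j_0u/(2M)}\cos(k\cdot\lambda)$. Denote the corresponding functional and estimator by $\Phi_j$ and $\widehat\Phi_{n,j}$. The weights $\gamma_j=(1+|j|)^{-p-d-5}$ satisfy $\sum\gamma_j\|\phi_j\|_*<\infty$. Put
$$\Delta(g)=\sum_j\gamma_j|\Phi_j(g)-\widehat\Phi_{n,j}|,$$
which is Lipschitz in $g\in L^2$.

Let $\mathcal G$ be the set of even $g$ with $m/2\le g\le2M$. In a fixed $L^2$-dense sequence of $\mathcal G$, let $\tilde f_n$ be the first element with $\Delta\le\inf_{\mathcal G}\Delta+1/N$. A smooth $\phi$ has rapidly decreasing coefficients in the $\phi_j$, so $|\Phi(\tilde f_n)-\widehat\Phi_n|\le C_\phi\Delta(\tilde f_n)$. It remains to show that $\|\inf_{\mathcal G}\Delta\|_{(2)}=o(N^{-1/2})$.

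Let $I$ be the ordinary periodogram, so that $Z_n=\langle\phi'(f),I-EI\rangle$. Put $J=\log n$ and $\zeta=K_J(I-EI)$. By (5.1), $\big\|\|\zeta\|_\infty\big\|_{(4)}=O(J^dN^{-1/2})$. For every $\phi$,
$$\Phi(f+\zeta)-\Phi(f)-Z_n=\langle(K_J-1)\phi'(f),I-EI\rangle+O(\|\phi\|_*\|\zeta\|_\infty^2).$$
By (5.1) and (5.7), this has $L^2$ norm $\|\phi\|_*\,o(N^{-1/2})$, uniformly on $\mathcal F(\omega)$. Hence $\|\Delta(f+\zeta)\|_{(2)}=o(N^{-1/2})$.

Truncating $f+\zeta$ to $[m/2,2M]$ gives an element of $\mathcal G$. The truncation changes the function by at most $|\zeta|\mathbf 1_{|\zeta|>m/2}\le2\zeta^2/m$, which is negligible. $\square$

**Proof of Theorem 4.1:** The index of $\omega$ is $-s$ with $0\le s\le d/4$. By (5.14) and Karamata's theorem, $\Omega_t^2\le\Gamma_t\le C\omega(t)^2$. In this proof $C$ may depend on $\phi$ and $\omega$, but not on $\eta$ or $J$. The symbols $o$ and $O$ refer to $n\to\infty$ with $\eta,J$ fixed, uniformly on $\mathcal F(\omega)$. In particular $N^{-1/2}=o(\omega(n)^2)$.

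We shall use the following consequence of the Cauchy–Schwarz inequality and regular variation. If $l$ and $c>0$ are fixed, and $h_n(k)=0$ for $|k|\le cn$, then
$$\sum_kh_n(k)r_kr_{k+l}=O\big(\sup|h_n|\,\omega(n)^2\big).\tag{5.15}$$

**Lemma 5.6.** *For fixed $l$, $\operatorname{Var}U_l=O(1/N)$ and*
$$EU_l=\sum_k\psi(k/n)r_kr_{k+l}+o(\omega(n)^2).$$

**Proof of Lemma 5.6:** By Wick's formula, the product in $U_l$ has expectation
$$r_kr_{k+l}+r_jr_{j+l}+r_{k-j}r_{k+j+l}.$$
The $u$-marginal of $V$ is $\psi-\frac12(\int\psi)\varrho_1$ and its $v$-marginal is $\frac12(\int\psi)\varrho_1$. These add up to $\psi$. Moreover $V$ vanishes when $u$ or $v$ is near zero. By uniform convergence of Riemann sums and (5.15), the first two products give the stated expression.

In the third product, write each covariance as an integral of $f$. For fixed $x$, its weighted sum over $k,j$ has modulus at most
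$$M^2\iint\Big|\sum_{k,j}V\Big(\frac xn,\frac kn,\frac jn\Big)e^{ik\cdot(\mu+\mu')+ij\cdot(\mu'-\mu)}\Big|\,d\mu\,d\mu'.$$
The map $(\mu,\mu')\mapsto(\mu+\mu',\mu'-\mu)$ preserves Haar measure. So this integral is $O(1)$ by Poisson summation, and the third product contributes $O(1/N)$.

For the variance, regard the weight as a smooth compactly supported function of $(x,x+k,x+j)/n\in(0,1)^{3d}$. Restrict all four sites to $L_n$, which does not change $U_l$, and expand the weight in its absolutely convergent Fourier series. Then $U_l$ becomes a summable combination, with coefficients independent of $n$, of integrals
$$\int d_1d_2d_3d_4\,e^{-il\cdot\lambda}\,d\lambda,\qquad d_i(\lambda)=N^{-1/2}\sum_{x\in L_n}\theta_{i,x}X_xe^{\pm ix\cdot\lambda},\quad|\theta_{i,x}|=1.$$
By Bessel's inequality, the squared gradient of such an integral is at most $4N^{-1}\sum_i\int\prod_{j\ne i}|d_j|^2$. Each $d_j(\lambda)$ is Gaussian with $E|d_j|^2\le M$. The Poincaré inequality gives the result. $\square$

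Put $w=K_{J^2}\phi''(f_J)$ and $\delta_J=\|f-f_J\|_\infty+1/J$. The function $\phi''(f_J)$ has Lipschitz constant at most $CJ$, so
$$\|w-\phi''(f)\|_\infty\le C\delta_J.\tag{5.16}$$

**Lemma 5.7.** *With $t=t_1$,*
$$\Big|\Phi(f)-\Phi(f_t)-\frac12\int w\,(f^2-f_t^2)\Big|\le(C\delta_J+o(1))\,\omega(t)^2.$$

**Proof of Lemma 5.7:** For large $n$, $y=f_t-f_J$ equals $K_t(f-f_J)$. Thus $\|y\|_\infty$ and $\|f-f_t\|_\infty$ are at most $C\delta_J$. Also $\|\partial^py\|_2\le CA'$, where $A'=t^p\omega(t)\to\infty$.

Apply $\partial^p$ to $\phi'(f_J+y)-w(f_J+y)$ and use (5.5). There are three kinds of terms.

- The term $(\phi''(f_t)-w)\partial^py$ has $L^2$ norm at most $C\delta_JA'$, by (5.16).
- A term with $q\ge2$ derivatives of $y$, of total order $p$, has the bounded coefficient $\phi^{(q+1)}(f_t)$. Its norm is at most $C\delta_J^{q-1}A'\le C\delta_JA'$, since $\delta_J$ is bounded.
- In every other term the total order on $y$ is at most $p-1$. Its norm is $O(A'^{\,1-1/p})=o(A')$.

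Consequently $e_{t/2}(\phi'(f_t)-wf_t)\le(C\delta_J+o(1))\omega(t)$. In the second order Taylor formula at $f_t$ we may therefore replace $\phi'(f_t)$ by $wf_t$, and the second derivative by $w$, within the stated error. The result is
$$\langle wf_t,f-f_t\rangle+\tfrac12\int w(f-f_t)^2=\tfrac12\int w(f^2-f_t^2).\qquad\square$$

Let $f_*$ have Fourier coefficients $(1-\chi(k/n))^{1/2}r_k$. Then $\|f_*\|_2\le\omega((1-\eta)n)$. In Fourier terms,
$$\int w(f^2-f_{t_1}^2)=\sum_lc_l(w)\sum_k\Big[1-\kappa\Big(\frac k{t_1}\Big)\kappa\Big(\frac{k+l}{t_1}\Big)\Big]r_kr_{k+l}.$$
By (5.15) and uniform continuity, replacing $k+l$ by $k$ in the multiplier costs $o(\omega(n)^2)$. The same is true in the expansion of $\int wf_*^2$. Since $1-\kappa(\cdot/\eta)^2=\psi+(1-\chi)$, Lemma 5.6 gives
$$\int w(f^2-f_{t_1}^2)=\sum_lc_l(w)EU_l+\int wf_*^2+o(\omega(n)^2).\tag{5.17}$$

The variable $\|\tilde w-w\|_\infty$ is bounded, and by (5.9) its $L^2$ norm is $O(N^{-1/2})$. Thus, with an $L^2$ error $O(N^{-1/2})$, we may replace $U_l$ by $EU_l$ and then $\tilde w$ by $w$ in (4.1). Next, (5.13), Lemma 5.5 and (5.1) give
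$$\|\widehat\Phi_n-\Phi(f_{t_1})\|_{(2)}\le(C\eta^{d-2s}+o(1))\,\omega(n)^2.$$
Combining these facts with Lemma 5.7 and (5.17),
$$\|\widetilde\Phi_n-\Phi(f)\|_{(2)}\le\Big|\frac{w^+-w^-}4\,\omega(n)^2-\frac12\int wf_*^2\Big|+\big(C\eta^{d/2}+C\eta^{-d/2}\delta_J+o(1)\big)\omega(n)^2.$$

The number $\frac12\int wf_*^2$ lies in the interval $[-w^-/2,\,w^+/2]\cdot\omega((1-\eta)n)^2$. The first term on the right is therefore at most
$$\Big(\frac{w^++w^-}4+C\eta+o(1)\Big)\omega(n)^2.$$
By (5.16), $(w^++w^-)/4\le\tau(f)+C\delta_J$. Choosing first $\eta$ small and then $J$ large proves (4.2).

Finally, if $f_0$ is continuous and $\|f-f_0\|_\infty\le\delta$, then
$$\|f-K_Jf\|_\infty\le C\delta+\|f_0-K_Jf_0\|_\infty,$$
and the last term tends to zero as $J\to\infty$. This gives the upper bound in (4.3). The lower bound is Theorem 2.1, since $\omega(n+\ell)/\omega(n)\to1$. $\square$
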